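# Well-Posedness for Set Optimization Problems via Reference Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Li and Teo characterized the extended well-posedness of a set optimization problem by a scalar problem whose objective contains a second optimization over the whole feasible set. We determine when this inner optimization can be removed. For a polyhedral ordering cone and a cone-upper semi-continuous objective with cone-compact values, extended well-posedness is shown to be equivalent to the separate well-posedness of the Gerstewitz problems given by a fixed family of reference sets. Up to additive constants, none of these scalarizations can be omitted. For a nonpolyhedral closed convex pointed cone with nonempty interior, no fixed family of quasiconvex scalarizations has this property. We also treat pointwise and generalized well-posedness, correct the earlier theorem for the latter, and give a criterion for convex problems when the cone is polyhedral or the images are locally relatively compact.

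**Keywords:** Well-posedness; Set optimization; Gerstewitz's function; Reference set; Polyhedral cone.

## 1 Introduction

A scalar problem is well-posed in the sense of Tykhonov [1] when its minimizing sequences converge to its solution; see [2] for the theory. For vector problems, Miglierina, Molho and Rocca [3] and Durea [4] described pointwise well-posedness through scalar problems attached to a given efficient point. Deng [5] gave a criterion for convex vector problems in terms of associated scalar problems. Rocca [6] used the fact that one Tykhonov well-posed linear scalarization implies pointwise well-posedness.

For set optimization in the sense of Kuroiwa [7], the subject begins with Zhang, Li and Teo [8]. They defined pointwise, generalized and extended $k_0$-well-posedness of a problem $(X,I)$. Their main result [8, Theorem 3.1] relates these notions, respectively, to the well-posedness of the functions

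$$G(I(\cdot),I(v)),\qquad g=\inf_{v\in \operatorname{argmin}(X,I)}G(I(\cdot),I(v)),\qquad h=-\inf_{z\in X}G(I(z),I(\cdot)), \tag{1}$$

where $G$ is the generalized Gerstewitz function of [9]. Gutiérrez, Miglierina, Molho and Novo [10] extended the pointwise theory to cone-proper values, and another pointwise scalarization appears in [11]. Later work covers well-setness [12], cones with empty interior [13], generalized convex mappings [14], a notion of well-posedness defined by families of scalar functions [15], and comparisons of the global notions [16]. Recently, Han [17] studied $G$ and a gap function for cone sequentially compact values.

The functions $g$ and $h$ are built from the problem itself. The first needs all its solutions, and each value of the second needs a global optimization over $X$. We ask whether global well-posedness can instead be tested by scalarizations chosen in advance and examined one at a time, with no uniformity assumed between them. We know of no such result for nonconvex set optimization. Our answer has three parts.

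1. Let the cone $C$ be polyhedral, and let $I$ be $C$-upper semi-continuous with $C$-compact values. Then $(X,I)$ is extended $k_0$-well-posed if and only if $G(I(\cdot),B)$ is generalized well-posed for every reference set $B$ (Theorem 3.1). Reference sets depend only on $C$ and $k_0$, and may contain points at infinity. The criterion has no inner optimization over $X$ and no compactness condition on the solution set. The theorem also covers the other two notions, although the criterion for generalized well-posedness still refers to the minimizers.
2. Up to additive constants, no function $G(\cdot,B)$ can be left out of this test (Theorem 3.2).
3. If $C$ is not polyhedral, then no fixed family of quasiconvex scalarizations gives such a test, even for single-valued mappings (Theorem 3.3).

We also show that the sufficiency part of [8, Theorem 3.1(ii)] is false as stated, and we repair it. The positive results rest on Dickson's lemma [18], and Maclagan's theorem on monomial ideals [19] is a discrete relative of our compactness argument. The negative result uses Choquet's observation that slices form a neighborhood base at an extreme point.

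Section 2 contains the definitions, and Section 3 proves the scalarization theorems. Section 4 gives a formula for the measure of noncompactness of approximate solutions under polyhedral cones, and treats convex problems.

## 2 Preliminaries and Well-Posedness of $(X,I)$

Throughout, $(X,d)$ is a nonempty metric space, $Y\neq\{0\}$ is a real topological linear space, $C\subset Y$ is a closed convex pointed cone, and $k_0\in\operatorname{int}C$. Put

$$K=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(k_0)=1\}.$$

By separation and Alaoglu's theorem, $K$ is nonempty, convex and weak\* compact, and $C=\{y:\lambda(y)\ge0\text{ for all }\lambda\in K\}$. The cone is *polyhedral* if finitely many of these inequalities define it.

For nonempty $A,B\subset Y$, the notation $A\le_C B$ means $B\subset A+C$. The set $A$ is *$C$-proper* if $A+C\ne Y$, *$C$-closed* if $A+C$ is closed, and *$C$-bounded* if $A\subset-rk_0+C$ for some $r$. It is *$C$-compact* if each cover of $A$ by sets $U+C$, with $U$ open, has a finite subcover. A $C$-compact set is $C$-bounded, and a $C$-bounded set is $C$-proper.

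Let $I:X\to2^Y$ have nonempty values. We call $I$ *$C$-upper semi-continuous* (*$C$-u.s.c.*) if, for all $x\in X$ and $\varepsilon>0$,

$$I(x)\le_C I(x')+\varepsilon k_0\quad\text{for all }x'\text{ near }x.$$

This is weaker than ordinary upper semi-continuity. For a single-valued mapping and $C=\mathbb R^m_+$, it says that the components are lower semi-continuous. We call $I$ *l.s.c. at $v$* if every open set meeting $I(v)$ meets $I(x)$ for all $x$ near $v$.

The problem $(X,I)$ is to minimize $I$ over $X$. Its sets of minimizers and weak minimizers are

$$M=\operatorname{argmin}(X,I)=\{v:\ I(x)\le_CI(v)\Rightarrow I(v)\le_CI(x)\ \text{ for all }x\in X\},$$

$$W=\operatorname{argwmin}(X,I)=\{v:\ I(v)\not\subset I(x)+\operatorname{int}C\ \text{ for all }x\in X\}.$$

**Definition 2.1** ([8]) *Below, $\{\varepsilon_n\}$ stands for some sequence of positive numbers tending to $0$.*

(i) *$(X,I)$ is $k_0$-well-posed at $v\in M$ if $I(x_n)\le_CI(v)+\varepsilon_nk_0$ implies $x_n\to v$.*

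(ii) *A sequence $\{x_n\}$ is generalized minimizing if $I(x_n)\le_CI(v_n)+\varepsilon_nk_0$ for some $v_n\in M$. The problem is generalized $k_0$-well-posed if $M\ne\emptyset$ and every such sequence has a subsequence converging to a point of $M$.*

(iii) *A sequence $\{x_n\}$ is extended minimizing if $I(x_n)\not\subset I(z)+\varepsilon_nk_0+\operatorname{int}C$ for all $z\in X$. The problem is extended $k_0$-well-posed if $W\neq\emptyset$ and every such sequence has a subsequence converging to a point of $W$.*

Nonemptiness of $M$ and $W$ is a standing assumption in [8]. Here it is part of the definition.

A scalar problem $(X,f)$ is *generalized well-posed* if every sequence with $f(x_n)\to\inf f$ has a subsequence converging to a minimizer of $f$. It is *Tykhonov well-posed* if, in addition, the minimizer is unique.

**Definition 2.2** ([9]) *For nonempty $A,B\subset Y$, let*

$$G(A,B)=\inf\{t\in\mathbb R:A\le_CB+tk_0\}\in[-\infty,+\infty]. \tag{2}$$

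This is the function $G_e$ of [8, 9] with $e=-k_0$. Note that $A\le_CB+tk_0$ for every $t>G(A,B)$. We define $g$ and $h$ by (1).

**Lemma 2.1** *Let $I$ have $C$-proper values.*

(i) *We have $g,h\ge0$, with $g=0$ on $M$ and $h=0$ on $M\cup W$.*

(ii) *A sequence is generalized minimizing if and only if $g(x_n)\to0$. It is extended minimizing if and only if $h(x_n)\to0$.*

(iii) *If $I(x)$ is $C$-compact and $h(x)=0$, then $x\in W$.*

**Proof.** The definitions give, for $\varepsilon\ge0$,

$$h(x)>\varepsilon\ \Longrightarrow\ I(x)\subset I(z)+\varepsilon k_0+\operatorname{int}C\text{ for some }z\ \Longrightarrow\ h(x)\ge\varepsilon. \tag{3}$$

(i) If $A\le_CA-\delta k_0$ with $\delta>0$, then iteration gives $A-n\delta k_0\subset A+C$ for all $n$, so $A+C=Y$. Hence $G(I(x),I(x))=0$ and $h\ge0$. By (3), $h=0$ on $W$.

If $v\in M$ and $h(v)>0$, then $I(z)\le_CI(v)-\delta k_0$ for some $z$ and some $\delta>0$. Minimality gives $I(v)\le_CI(z)\le_CI(v)-\delta k_0$, which is impossible. Thus $h(v)=0$, that is, $G(I(\cdot),I(v))\ge0$. The claims about $g$ follow.

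(ii) This follows from (i), (2) and (3).

(iii) Suppose that $I(x)\subset I(z)+\operatorname{int}C$. The nested open sets $I(z)+\varepsilon k_0+\operatorname{int}C$, $\varepsilon>0$, cover $I(x)$. By $C$-compactness one of them contains $I(x)$, so $h(x)>0$ by (3). □

## 3 Scalarization and Well-Posedness of $(X,I)$

We first record exactly what the functions (1) characterize. The following proposition is elementary, and its pointwise part goes back to [8, 10].

**Proposition 3.1** *Let $I$ have $C$-proper values.*

(i) *$(X,I)$ is $k_0$-well-posed at $v\in M$ if and only if $(X,G(I(\cdot),I(v)))$ is Tykhonov well-posed.*

(ii) *$(X,I)$ is generalized $k_0$-well-posed if and only if $(X,g)$ is generalized well-posed and $g^{-1}(0)=M\neq\emptyset$. The equality $g^{-1}(0)=M$ holds if $M$ is compact and $I$ is $C$-closed-valued and l.s.c. at each point of $M$.*

(iii) *$(X,I)$ is extended $k_0$-well-posed if and only if $(X,h)$ is generalized well-posed and $h^{-1}(0)=W\ne\emptyset$.*

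**Proof.** When the relevant solution set is nonempty, Lemma 2.1 shows that each scalar function has minimum $0$ and that its minimizing sequences are those of Definition 2.1. If the set problem is well-posed, constant sequences show that the zero set is $\{v\}$, $M$ or $W$, respectively. This proves the three equivalences.

For the last assertion of (ii), let $g(x)=0$. By compactness there are $v_n\to v$ in $M$ and $\varepsilon_n\to0$ with $I(v_n)+\varepsilon_nk_0\subset I(x)+C$. Let $y\in I(v)$ and $\varepsilon>0$. For large $n$, the set $I(v_n)$ meets $y+\varepsilon k_0-\operatorname{int}C$, so $y+(\varepsilon+\varepsilon_n)k_0\in I(x)+C$. Closedness gives $y\in I(x)+C$. Hence $I(x)\le_CI(v)$, and so $x\in M$. □

In [8, Theorem 3.1(ii)], compactness of $M$ takes the place of the condition $g^{-1}(0)=M$. This is not sufficient.

**Example 3.1** Let $C=\mathbb R^2_+$, $k_0=(1,1)$ and $X=\{0,2\}\cup\{1/n:n\ge1\}$. Put

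$$I(0)=\{(0,-1)\},\qquad I(1/n)=\{(-1/n,1/n)\},\qquad I(2)=\{(0,0)\}.$$

Then $M=X\setminus\{2\}$ is compact, and $I(2)\le_CI(1/n)+k_0/n$. So $g$ vanishes on the compact space $X$, and $(X,g)$ is generalized well-posed. However, the constant sequence $2$ is generalized minimizing and $2\notin M$.

We now introduce scalarizations that do not depend on the problem. Suppose that $C$ is polyhedral, and write $C=\{y:\lambda_i(y)\ge0,\ 1\le i\le m\}$ with $\lambda_i\in K$ and $m$ minimal. Since $C$ is pointed, $(\lambda_1,\dots,\lambda_m)$ identifies $Y$ with a subspace of $\mathbb R^m$. Under this identification, $C=Y\cap\mathbb R^m_+$ and $k_0=(1,\dots,1)$.

Let $Z=(-\infty,+\infty]^m$, with the coordinatewise order and the metric $\max_i|\arctan z_i-\arctan z'_i|$. Let $\overline Y$ be the closure of $Y$ in $Z$. For subsets of $Z$, the relation $A\le_CB$ means that each $b\in B$ satisfies $a\le b$ for some $a\in A$. This extends the earlier relation, and (2) then extends $G$.

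**Definition 3.1** *A reference set is a nonempty compact set $B\subset\overline Y$ other than $\{(+\infty,\dots,+\infty)\}$. The family of reference sets is denoted by $\mathcal B$. For $B\in\mathcal B$, put*

$$f_B(x)=G(I(x),B)=\sup_{b\in B}\ \inf_{a\in I(x)}\ \max_{1\le i\le m}(a_i-b_i).$$

For single-valued $I$ and $B=\{b\}$, this is the Chebyshev scalarization in which the objectives with $b_i=+\infty$ are ignored.

**Example 3.2** Let $C=\mathbb R^2_+$, $k_0=(1,1)$, $X=\{0,1,2,\dots\}$, $I(0)=\{(0,0)\}$ and $I(n)=\{(n,1/n)\}$. Then $W=\{0\}$ and $h(n)=1/n$, so the problem is not extended $k_0$-well-posed. For each reference set $B\subset\mathbb R^2$ we have $f_B(n)\to+\infty$, so $(X,f_B)$ is generalized well-posed. The ill-posedness is detected by $B=\{(+\infty,0)\}$.

For an arbitrary cone, call a real function $T$ on the nonempty $C$-bounded subsets of $Y$ *admissible* if

$$A\le_CA'\ \Rightarrow\ T(A)\le T(A'),\qquad T(A+tk_0)=T(A)+t\quad(t\in\mathbb R).$$

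Examples are $A\mapsto\inf\lambda(A)$ for $\lambda\in K$, and $G(\cdot,B)$ when $B$ is a reference set or a nonempty $C$-bounded subset of $Y$.

**Lemma 3.1** *Let $C$ be arbitrary, let $I$ have $C$-bounded values, and let $f=T\circ I$ with $T$ admissible.*

(i) *We have $h\le f-\inf f$. In particular, if $I$ is $C$-compact-valued, then every minimizer of $f$ lies in $W$.*

(ii) *If $I$ is $C$-u.s.c., then $f$ is lower semi-continuous.*

(iii) *If $I$ is $C$-u.s.c. and $(X,I)$ is extended $k_0$-well-posed, then $I(X)$ is $C$-bounded and $(X,f)$ is generalized well-posed.*

**Proof.** (i) If $t<h(x)$, then $I(z)+tk_0\le_CI(x)$ for some $z$, so $t\le f(x)-f(z)$. The second claim follows from Lemma 2.1.

(ii) For $x'$ near $x$ we have $f(x)\le f(x')+\varepsilon$.

(iii) Fix $w\in W$. The function $\varphi=G(I(\cdot),I(w))$ is finite, and it is nonnegative because $h(w)=0$. Given $x\in X$ and $\varepsilon>0$, let $S=\{z:I(z)\le_CI(x)\}$ and choose $z\in S$ with $\varphi(z)<\inf_S\varphi+\varepsilon$. Then $h(z)\le\varepsilon$. Otherwise some $z'$ satisfies $I(z')+\varepsilon k_0\le_CI(z)$, so that $z'\in S$ and $\varphi(z')<\inf_S\varphi$.

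Suppose that $I(X)$ is not $C$-bounded, and choose $x_n$ with $I(x_n)\not\subset-nk_0+C$. By the preceding paragraph there are $z_n$ with $I(z_n)\le_CI(x_n)$ and $h(z_n)\to0$. A subsequence of $\{z_n\}$ converges to some $z$. Along it, eventually

$$I(z)\le_CI(z_n)+k_0\le_CI(x_n)+k_0 .$$

This contradicts the $C$-boundedness of $I(z)$.

Thus $I(X)$ is $C$-bounded and $f$ is bounded below. By (i), a minimizing sequence of $f$ is extended minimizing, so it has a convergent subsequence. By (ii), the limit minimizes $f$. □

For polyhedral $C$, we write $A_n\to B$ if the sets $A_n\subset Y$ are nonempty, $B\subset\overline Y$ is nonempty and compact, and their Hausdorff distance in $Z$ tends to $0$. Every nonempty compact subset of $\overline Y$ is such a limit of finite sets. The space $\mathcal H_r$ of nonempty compact subsets of the compact metric space $\overline Y\cap[-r,+\infty]^m$ is compact. Hence $\{A_n\}$ has a convergent subsequence whenever $\bigcup_nA_n$ is $C$-bounded.

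The function $G$ is not continuous for this convergence. The next lemma gives the one-sided estimates that we need.

**Lemma 3.2** *Let $C$ be polyhedral and $A_n\to B$. Then:*

(a) *$\limsup_nG(A_n,B)\le0$;*

(b) *$\limsup_nG(A,A_n)\le G(A,B)$ for every nonempty $A\subset Y$;*

(c) *if $\emptyset\neq D\subset Z$, $t\in\mathbb R$ and $\liminf_nG(A_n,D)\le t$, then $B\le_CD+tk_0$.*

**Proof.** (a) Choose $r$ with $B\subset[-r,+\infty]^m$, and fix $\varepsilon>0$. For $J\subset\{1,\dots,m\}$, let $B_J$ consist of the points of $B$ whose finite coordinates are exactly those indexed by $J$. Map $B_J$ into $\mathbb N^J$, where $\mathbb N=\{0,1,\dots\}$, by

$$b\mapsto\big(\lfloor(b_i+r)/\varepsilon\rfloor\big)_{i\in J}.$$

Dickson's lemma [18] states that each $E\subset\mathbb N^J$ has a finite subset $E_0$ such that every element of $E$ lies above an element of $E_0$. Apply it to the image of each $B_J$, and choose one preimage of each element obtained. This gives a finite set $F\subset B$ with $F\le_CB+\varepsilon k_0$.

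Each $p\in F$ is a limit of points $a_n\in A_n$. For large $n$ we have $a_n\le p+\varepsilon k_0$, since the infinite coordinates of $p$ impose no condition. As $F$ is finite,

$$A_n\le_CF+\varepsilon k_0\le_CB+2\varepsilon k_0$$

for all large $n$.

(b) Let $t>G(A,B)$. The open set

$$U=\bigcup_{a\in A}\{z\in Z:z_i>a_i-t\text{ for all }i\}$$

contains the compact set $B$. Therefore $A_n\subset U$ for large $n$, and then $G(A,A_n)\le t$.

(c) Let $z\in D$. Along a subsequence there are $t_n\to t$ and $a_n\in A_n$ with $a_n\le z+t_nk_0$. A further subsequence of $\{a_n\}$ converges to some $b\in B$, and $b\le z+tk_0$. □

**Lemma 3.3** *Let $C$ be polyhedral and let $I$ have $C$-bounded values. If $h(x_n)\to0$ and $I(x_n)\to B$, then $B\in\mathcal B$, $\inf f_B=0$ and $f_B(x_n)\to0$.*

**Proof.** For every $z\in X$, Lemma 3.2(b) gives

$$G(I(z),B)\ge\limsup_nG(I(z),I(x_n))\ge\lim_n\,(-h(x_n))=0 .$$

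In particular, $B\neq\{(+\infty,\dots,+\infty)\}$. Lemma 3.2(a) gives $\limsup_nf_B(x_n)\le0$. □

Let $\mathcal B_I$ be the family of all $B$ such that $I(v_n)\to B$ for some sequence $\{v_n\}\subset M$. If $I$ has $C$-bounded values, then $\mathcal B_I\subset\mathcal B$ by Lemma 3.3.

**Theorem 3.1** *Suppose that $C$ is polyhedral and that $I$ is $C$-u.s.c. with $C$-bounded values.*

(i) *$(X,I)$ is $k_0$-well-posed at $v\in M$ if and only if, for some $B\in\mathcal B$, the problem $(X,f_B)$ is Tykhonov well-posed with solution $v$.*

(ii) *$(X,I)$ is generalized $k_0$-well-posed if and only if $I(M)$ is nonempty and $C$-bounded and, for every $B\in\mathcal B_I$, the problem $(X,f_B)$ is generalized well-posed with all its minimizers in $M$.*

(iii) *If $I$ is $C$-compact-valued, then $(X,I)$ is extended $k_0$-well-posed if and only if $(X,f_B)$ is generalized well-posed for every $B\in\mathcal B$.*

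**Proof.** (i) Let $B$ be the closure of $I(v)$ in $Z$. Then $B\le_CI(v)$, and Lemma 3.2(a), applied to a constant sequence, gives $G(I(v),B)\le0$. Hence $f_B=G(I(\cdot),I(v))$, and necessity follows from Proposition 3.1(i).

Conversely, $I(x_n)\le_CI(v)+\varepsilon_nk_0$ implies $f_B(x_n)\le f_B(v)+\varepsilon_n$ for every $B\in\mathcal B$. If one of these scalar problems is Tykhonov well-posed with solution $v$, then $x_n\to v$.

(ii) Suppose that $(X,I)$ is generalized $k_0$-well-posed. Every sequence in $M$ is generalized minimizing, so $M$ is compact. Each $v\in M$ has a neighborhood whose image lies in $I(v)-k_0+C$, so $I(M)$ is $C$-bounded.

Let $B\in\mathcal B_I$. Lemma 3.3 gives $\inf f_B=0$, and Lemma 3.2(b) gives $g\le f_B$. Thus each minimizing sequence of $f_B$ has a subsequence converging to a point of $M$. This point minimizes $f_B$ by Lemma 3.1(ii). Constant sequences show that all minimizers of $f_B$ lie in $M$.

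Conversely, let $I(x_n)\le_CI(v_n)+\varepsilon_nk_0$ with $v_n\in M$. Pass to a subsequence with $I(v_n)\to B\in\mathcal B_I$. By Lemma 3.3,

$$0=\inf f_B\le f_B(x_n)\le f_B(v_n)+\varepsilon_n\to0 .$$

So a further subsequence converges to a minimizer of $f_B$, which lies in $M$.

(iii) Necessity is Lemma 3.1(iii). Suppose that every $(X,f_B)$ is generalized well-posed. Each $f_B$ then has minimizers, and they lie in $W$ by Lemma 3.1(i). In particular, $W\ne\emptyset$.

Fix $i$. Since $m$ is minimal, there is $y\in Y$ with $y_i<0$ and $y_j\ge0$ for $j\ne i$. The points $n(y-y_ik_0)$ converge to the point $b^i\in\overline Y$ whose $i$-th coordinate is $0$ and whose other coordinates are $+\infty$. The real function

$$f_{\{b^i\}}(x)=\inf\{a_i:a\in I(x)\}$$

attains its minimum. As this holds for every $i$, the set $I(X)$ is $C$-bounded.

Now let $\{x_n\}$ be extended minimizing. Pass to a subsequence with $I(x_n)\to B$. By Lemma 3.3, this subsequence is minimizing for the single function $f_B$. So a further subsequence converges to a minimizer of $f_B$, which lies in $W$. □

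**Remark 3.1** (1) The sufficiency proofs use no semi-continuity, but necessity in (iii) requires some. Take $C=\mathbb R^2_+$, $k_0=(1,1)$, $X=[0,1]$, $I(x)=\{(x,-x)\}$ for $x>0$, and $I(0)=I(1)$. Then $W=X$ and the problem is extended $k_0$-well-posed, but $f_{\{(0,0)\}}$ has no minimizer.

(2) The condition on the minimizers in (ii) cannot be dropped. In Example 3.1, $X$ is compact and $I$ is $C$-u.s.c., so every $(X,f_B)$ is generalized well-posed.

When the range is relatively compact, the argument works for every cone.

**Corollary 3.1** *Let $C$ be arbitrary. Let $I$ be $C$-u.s.c. and $C$-compact-valued, with $I(X)$ contained in a compact set $Q\subset Y$. Then $(X,I)$ is extended $k_0$-well-posed if and only if $(X,G(I(\cdot),B))$ is generalized well-posed for every nonempty compact $B\subset Q$.*

**Proof.** Necessity is Lemma 3.1(iii). The norm $\|y\|=\max_{\lambda\in K}|\lambda(y)|$ is continuous on $Y$, so it metrizes $Q$. If $A,B\subset Q$ have Hausdorff distance less than $\varepsilon$ in this norm, then $A\le_CB+\varepsilon k_0$ and $B\le_CA+\varepsilon k_0$. Hence Lemma 3.2(a),(b) hold for this convergence.

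As in Lemma 3.3, each extended minimizing sequence therefore has a subsequence that is minimizing for one function $G(I(\cdot),B)$, with $B\subset Q$ compact. The minimizers of all these functions lie in $W$ by Lemma 3.1(i), and sufficiency follows. □

We next show that the family in Theorem 3.1(iii) cannot be reduced. Call $B,B'\in\mathcal B$ *equivalent* if $G(\cdot,B)-G(\cdot,B')$ is constant on the nonempty $C$-bounded subsets of $Y$.

**Theorem 3.2** *Let $C$ be polyhedral and $B\in\mathcal B$. There are a closed set $X\subset\mathbb R$ and a $C$-u.s.c. mapping $I$, whose values are finite sets, such that $(X,I)$ is not extended $k_0$-well-posed, while $(X,f_{B'})$ is generalized well-posed for every $B'\in\mathcal B$ not equivalent to $B$.*

**Proof.** After a translation along $k_0$, we may assume that $\min_{b\in B}\min_ib_i=0$. Then $G(\{0\},B)=0$. Choose finite sets $B_n\to B$. Lemma 3.2(a),(c) give $G(B_n,B)\to0$. After translating $B_n$ by vanishing multiples of $k_0$, we may assume that $G(B_n,B)=0$.

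Consider the open sets $\{z\in Z:z_i<q_i\text{ for all }i\in J\}$, where $\emptyset\ne J\subset\{1,\dots,m\}$ and the $q_i$ are rational. List those that meet $B$ as $O_1,O_2,\dots$, and put

$$D_j=\{z\in\overline Y:b\le z\text{ for some }b\in B\}\setminus O_j .$$

Each $D_j$ is a compact subset of $[0,+\infty]^m$ containing $(+\infty,\dots,+\infty)$. No point of $D_j$ lies below a point of $B\cap O_j$, so $D_j\not\le_CB$.

Fix $j$ and choose finite sets $F_n\to D_j$. Lemma 3.2 gives

$$\limsup_nG(F_n,D_j)\le0,\qquad\limsup_nG(\{0\},F_n)\le0,\qquad\liminf_nG(F_n,B)>0 .$$

Take $\delta>0$ smaller than both $1/j$ and the last lower limit. For large $n$, the set $A_j=F_n-\delta k_0$ satisfies

$$G(A_j,D_j)<0,\qquad\{0\}\le_CA_j+(2/j)k_0,\qquad G(A_j,B)>0. \tag{4}$$

Let $X=\{0\}\cup\{1/j:j\ge1\}\cup\{-n:n\ge1\}$, and define

$$I(0)=\{0\},\qquad I(1/j)=A_j,\qquad I(-n)=B_n .$$

The set $I(X)$ is $C$-bounded, and $I$ is $C$-u.s.c. by (4). Also $f_B\ge0$ and $f_B(-n)=0$. Lemma 3.1(i) gives $h(-n)=0$, so $(X,I)$ is not extended $k_0$-well-posed.

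Let $B'$ be inequivalent to $B$, and put $t=\liminf_nf_{B'}(-n)>-\infty$. We claim that $\inf f_{B'}<t$. This is clear if $t=+\infty$. Otherwise, translate $B'$ along $k_0$ so that $t=0$. Lemma 3.2(c) gives $B\le_CB'$. The two sets are inequivalent, so $B'\not\le_CB$. Thus some $b\in B$ lies above no point of $B'$.

The set $J=\{i:b_i<+\infty\}$ is nonempty. The compact sets

$$\{z\in B':z_i\le b_i+1/k\text{ for all }i\in J\},\qquad k\ge1,$$

decrease and have empty intersection, so one of them is empty. Hence some $O_j$ contains $b$ and misses $B'$. Then $B'\subset D_j$, and (4) gives $f_{B'}(1/j)<0$. This proves the claim.

By the claim, each minimizing sequence of $f_{B'}$ is bounded in the closed set $X\subset\mathbb R$. Since $f_{B'}$ is lower semi-continuous, $(X,f_{B'})$ is generalized well-posed. □

It remains to show that polyhedrality is necessary. In the next two results, $Y$ may have infinite dimension.

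**Lemma 3.4** *If $C$ is not polyhedral, then there are $y_n\in C$ and $\lambda_n\in K$, $n\ge1$, such that $\lambda_n(y_n)=0$ and each $\lambda\in K$ satisfies $\lambda(y_n)\ge2n$ for all but at most one $n$. In particular, $\lambda_j(y_n)\ge2n$ for $j\ne n$.*

**Proof.** By the Krein–Milman theorem, $K$ has infinitely many extreme points. Suppose that a relatively open set $O\subset K$ contains infinitely many of them. Choose two, with open neighborhoods $V,V'\subset O$ whose closures are disjoint. One of $O\setminus\overline V$ and $O\setminus\overline{V'}$ again contains infinitely many extreme points. Induction therefore gives pairwise disjoint open sets $V_n\subset K$, each containing an extreme point $p_n$.

Milman's theorem [20] states that, if the closed convex hull of a compact set is compact, then its extreme points belong to that set. So $p_n$ is outside the weak\* closed convex hull of $K\setminus V_n$. Separation gives $u_n\in Y$ and $s_n\in\mathbb R$ with $p_n(u_n)<s_n\le\lambda(u_n)$ for all $\lambda\in K\setminus V_n$.

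Let $\lambda_n$ minimize $\lambda(u_n)$ over $K$, with value $t_n<s_n$, and put

$$y_n=\frac{2n}{s_n-t_n}\,(u_n-t_nk_0).$$

Then $y_n\in C$, $\lambda_n(y_n)=0$, and $\lambda(y_n)\ge2n$ for $\lambda\in K\setminus V_n$. Each $\lambda$ belongs to at most one $V_n$. □

A function $T:Y\to\mathbb R$ is *strictly increasing* if $y'-y\in\operatorname{int}C$ implies $T(y)<T(y')$. For single-valued $I$, we identify $I(x)$ with its element.

**Theorem 3.3** *Suppose that $C$ is not polyhedral.*

(i) *There are a closed set $X\subset\mathbb R$ and a single-valued $C$-u.s.c. mapping $I$, with $I(X)$ $C$-bounded and $M=W$ nonempty and compact, such that $(X,I)$ is neither generalized nor extended $k_0$-well-posed. Yet, for every quasiconvex strictly increasing $T:Y\to\mathbb R$, the problem $(X,T\circ I)$ is generalized well-posed with all its minimizers in $M$.*

(ii) *No family $\mathcal T$ of quasiconvex real functions on $Y$ has the following property: for every metric space $X$ and every single-valued $C$-u.s.c. mapping $I$, the problem $(X,I)$ is extended $k_0$-well-posed if and only if $(X,T\circ I)$ is generalized well-posed for all $T\in\mathcal T$.*

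**Proof.** (i) Take $y_n$ and $\lambda_n$ from Lemma 3.4. On $X=\{0\}\cup\{1/n:n\ge1\}\cup\{-n:n\ge1\}$, define

$$I(0)=0,\qquad I(1/n)=y_n-k_0/n,\qquad I(-n)=y_n .$$

Since $y_n\in C$, the mapping is $C$-u.s.c. and $I(X)$ is $C$-bounded.

The point $1/n$ is a minimizer, because it is the only point where $\lambda_n\circ I$ is negative. The point $0$ is a minimizer, because some $\lambda_j$ is positive at each other value of $I$. The point $-n$ is strictly dominated by $1/n$. Hence $M=W=\{0\}\cup\{1/n:n\ge1\}$.

We have $I(-n)=I(1/n)+k_0/n$, and Lemma 3.1(i), applied to $\lambda_n$, gives $h(-n)\le1/n$. Thus $\{-n\}$ is both generalized and extended minimizing. It has no convergent subsequence.

Let $T$ be quasiconvex and strictly increasing. The convex set $S=\{y:T(y)\le T(k_0)\}$ misses $k_0+\operatorname{int}C$. By separation, some $\lambda\in K$ satisfies $\lambda\le1$ on $S$. By Lemma 3.4, only finitely many $x\in X$ have $I(x)\in S$.

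Since $T(I(0))<T(k_0)$, every minimizing sequence of $T\circ I$ eventually lies in this finite set. It therefore has a constant subsequence, whose value is a minimizer. Finally, $T(I(1/n))<T(I(-n))$, so all minimizers lie in $M$.

(ii) Suppose that $\mathcal T$ has the property, and let $y'-y\in\operatorname{int}C$. On $X=\{0,1,2,\dots\}$, put $I(0)=y$ and $I(n)=y'$ for $n\ge1$. This problem is extended $k_0$-well-posed, since $W=\{0\}$ and $h$ is a positive constant elsewhere. For $T\in\mathcal T$, the sequence $1,2,\dots$ therefore cannot be minimizing for $T\circ I$, so $T(y)<T(y')$. Thus every member of $\mathcal T$ is strictly increasing, and (i) gives a contradiction. □

For polyhedral $C$, the functions $y\mapsto G(\{y\},B)$, $B\in\mathcal B$, are convex. By Theorems 3.1(iii) and 3.3(ii), a family of quasiconvex functions with the above property therefore exists *if and only if* $C$ is polyhedral.

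## 4 Criteria and Characterizations of Well-Posedness

For $A\subset X$, let $\alpha(A)\in[0,+\infty]$ be the Kuratowski measure of noncompactness, that is, the infimum of those $s$ for which finitely many sets of diameter less than $s$ cover $A$. For a function $f$ with finite infimum, put

$$L_f(\varepsilon)=\{x:f(x)\le\inf f+\varepsilon\},\qquad\omega(f)=\lim_{\varepsilon\downarrow0}\alpha(L_f(\varepsilon)).$$

If $I(X)$ is $C$-bounded, then $\inf h=0$ by Lemma 3.1(i). By (3), $\omega(h)$ is then the limit, as $\varepsilon\downarrow0$, of the quantity $\alpha(\varepsilon\text{-}\operatorname{argmin}'(X,I))$ in [8, Proposition 4.1]. The following quantitative counterpart of Theorem 3.1(iii) needs neither semi-continuity nor $C$-compact values.

**Theorem 4.1** *Let $C$ be polyhedral and let $I(X)$ be $C$-bounded. For every function $\delta:\mathcal B\to(0,+\infty)$, there are $\varepsilon>0$ and $B_1,\dots,B_N\in\mathcal B$ such that*

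$$L_h(\varepsilon)\subset\bigcup_{j=1}^NL_{f_{B_j}}(\delta(B_j)). \tag{5}$$

*Moreover, $\omega(h)=\sup_{B\in\mathcal B}\omega(f_B)$.*

**Proof.** Choose $r$ so that all closures $\overline{I(x)}$, taken in $Z$, belong to $\mathcal H_r$. Let $\mathcal L_\varepsilon$ be the closure in $\mathcal H_r$ of $\{\overline{I(x)}:h(x)\le\varepsilon\}$, and let $\mathcal L=\bigcap_{\varepsilon>0}\mathcal L_\varepsilon$. These sets are nonempty and compact.

By Lemma 3.3, each $B\in\mathcal L$ belongs to $\mathcal B$ and satisfies $\inf f_B=0$. By Lemma 3.2(a), $B$ has an open neighborhood $\mathcal U_B$ in $\mathcal H_r$ such that $\overline{I(x)}\in\mathcal U_B$ implies $f_B(x)<\delta(B)$. Finitely many of these neighborhoods cover $\mathcal L$. By compactness, their union contains some $\mathcal L_\varepsilon$. This proves (5).

Lemma 3.1(i) gives $L_{f_B}(\varepsilon)\subset L_h(\varepsilon)$, so $\omega(f_B)\le\omega(h)$. Conversely, let $s>\sup_B\omega(f_B)$, and choose $\delta(B)$ with $\alpha(L_{f_B}(\delta(B)))<s$. The measure $\alpha$ of a finite union is the largest measure of its members, so (5) gives $\omega(h)<s$. □

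We turn to convex problems. Let $X$ be a convex subset of a normed space. The mapping $I$ is *$C$-convex* if

$$I(tx+(1-t)x')\le_CtI(x)+(1-t)I(x')\qquad(x,x'\in X,\ 0\le t\le1).$$

Let $P(K)$ be the set of Radon probability measures on $K$. For $C$-compact-valued $I$, put

$$\sigma_x(\lambda)=\inf\lambda(I(x)),\qquad f_\mu(x)=\int_K\sigma_x\,d\mu\qquad(\mu\in P(K)).$$

For each $\varepsilon>0$ there is a finite set $F\subset I(x)$ with $I(x)\subset F-\varepsilon k_0+C$. So $\sigma_x$ is a uniform limit of continuous functions, and it belongs to the space $\mathcal C(K)$ of continuous functions on $K$. Also, $f_\mu=T\circ I$ for the admissible function $T(A)=\int_K\inf\lambda(A)\,d\mu(\lambda)$. Representing convex sets by support functions is classical; see [14] for an embedding approach to well-posedness.

**Theorem 4.2** *Let $X$ be a convex subset of a normed space, and let $I$ be $C$-convex, $C$-u.s.c. and $C$-compact-valued. Assume one of the following:*

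(a) *$C$ is polyhedral;*

(b) *each point of $X$ has a neighborhood whose image under $I$ is relatively compact.*

*Then $(X,I)$ is extended $k_0$-well-posed if and only if $(X,f_\mu)$ is generalized well-posed for every $\mu\in P(K)$. If $I$ is single-valued, it suffices to use the functions $\lambda\circ I$, $\lambda\in K$.*

Condition (b) holds, for every cone, when $Y$ is finite-dimensional and $I$ is upper semi-continuous with compact values.

**Proof.** Necessity is Lemma 3.1(iii). Suppose that every $(X,f_\mu)$ is generalized well-posed. By Lemma 3.1(i), all their minimizers lie in $W$, so $W\ne\emptyset$.

We first show that

$$G(I(z),I(x))\le\max_K(\sigma_z-\sigma_x)\qquad(x,z\in X). \tag{6}$$

Let $t$ exceed the right-hand side, and let $b\in I(x)$. If $b+tk_0$ were outside the open convex set $I(z)+\operatorname{int}C$, some $\lambda\in K$ would satisfy $\sigma_x(\lambda)+t\le\lambda(b)+t\le\sigma_z(\lambda)$. This contradicts the choice of $t$, and (6) follows.

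Let $\{x_n\}$ be extended minimizing, so that $h(x_n)$ is finite and tends to $0$. The set

$$\{\sigma_z-\sigma_{x_n}+p:\ z\in X,\ p\in\mathcal C(K),\ p\ge0\}$$

is convex. By (6), it misses the open convex set $\{u\in\mathcal C(K):\max u<-h(x_n)\}$. A separating functional is positive, so after normalization it is a measure $\mu_n\in P(K)$ with

$$f_{\mu_n}(x_n)\le f_{\mu_n}(z)+h(x_n)\qquad(z\in X). \tag{7}$$

*Case (a).* The Dirac measures at $\lambda_1,\dots,\lambda_m$ show that $I(X)$ is $C$-bounded. Pass to a subsequence with $I(x_n)\to B$. By Lemma 3.3, $\eta_n=f_B(x_n)+1/n$ tends to $0$. For fixed $n$, Lemma 3.2(b) gives $I(x_n)\le_CI(x_j)+\eta_nk_0$ for all large $j$. For these $j$, (7) yields

$$f_{\mu_j}(x_n)\le f_{\mu_j}(z)+h(x_j)+\eta_n\qquad(z\in X).$$

If $\mu$ is a weak\* cluster point of $\{\mu_j\}$, then $f_\mu(x_n)\le f_\mu(z)+\eta_n$ for all $n$ and $z$. Thus $\{x_n\}$ is minimizing for $f_\mu$, and a subsequence converges to a point of $W$.

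*Case (b).* Let $\mu$ be a weak\* cluster point of $\{\mu_n\}$. The set $S$ of minimizers of $f_\mu$ is a nonempty compact subset of $W$. Suppose that no subsequence of $\{x_n\}$ converges to a point of $S$. Then we can choose $\delta>0$ so that $d(x_n,S)>\delta$ for large $n$ and the image of $S_\delta=\{x\in X:d(x,S)\le\delta\}$ is relatively compact.

Fix $s\in S$. For large $n$, choose $u_n$ on the segment $[s,x_n]$ with $d(u_n,S)=\delta$. Convexity and (7) give

$$f_{\mu_n}(u_n)\le f_{\mu_n}(s)+h(x_n). \tag{8}$$

For each $\varepsilon>0$, the set $I(S_\delta)$ has a finite $\varepsilon$-net $F$ in the norm used in Corollary 3.1. Each $\sigma_x$ with $x\in S_\delta$ is uniformly within $\varepsilon$ of a function $\lambda\mapsto\min\lambda(F')$, where $\emptyset\neq F'\subset F$. So $\{\sigma_x:x\in S_\delta\}$ is totally bounded in $\mathcal C(K)$.

Since $\mu$ is a weak\* cluster point, it follows that $f_{\mu_n}\to f_\mu$ uniformly on $S_\delta$ along a subsequence. By (8), the corresponding points $u_n$ form a minimizing sequence of $f_\mu$. As $d(u_n,S)=\delta$, this contradicts the generalized well-posedness of $(X,f_\mu)$.

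Finally, if $I$ is single-valued, then $f_\mu=\lambda\circ I$, where $\lambda\in K$ is the barycenter of $\mu$. □

The last two examples show the limits of Theorem 4.2. The first shows that, for each nonpolyhedral cone, the conclusion can fail without (b).

**Example 4.1** Let $C$ be nonpolyhedral, and put $w_n=y_n+k_0/n$ with $y_n$ from Lemma 3.4. Let $X$ consist of the finitely supported sequences $\xi\ge0$ with $\sum_n\xi_n\le1$, under the $\ell^1$ norm. Put $I(\xi)=\sum_n\xi_nw_n$. This mapping is affine. It is $C$-u.s.c., because

$$I(\xi')-I(\xi)+\|\xi'-\xi\|\sum_{n:\,\xi_n>0}w_n\in C .$$

For each $\lambda\in K$ we have $c_\lambda=\inf_n\lambda(w_n)>0$ and $\lambda(I(\xi))\ge c_\lambda\|\xi\|$. Hence every $(X,\lambda\circ I)$ is Tykhonov well-posed. However, Lemma 3.1(i), applied to $\lambda_n$, gives $h(e_n)\le1/n$ for the unit vectors $e_n$. So $(X,I)$ is not extended $k_0$-well-posed.

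The second shows that Dirac measures do not suffice for set-valued mappings.

**Example 4.2** Let $C=\mathbb R^2_+$ and $k_0=(1,1)$, and identify $(t,1-t)\in K$ with $t\in[0,1]$. For $x=(s,z)$ in $X=[0,1]\times\{z\in\ell^2:\|z\|\le1/2\}$, put

$$\psi(t,x)=(s-t)^2+\big(\max\{0,\|z\|+(s-t)(2t-1)\}\big)^2+Lt(1-t).$$

This function is convex in $x$. The $t$-derivative of its first two terms is Lipschitz in $t$, uniformly in $x$, so we may fix $L$ such that $\psi$ is concave in $t$. Define

$$I(x)=\operatorname{conv}\big\{\big(\psi+(1-t)\partial_t\psi,\ \psi-t\,\partial_t\psi\big)(t,x):0\le t\le1\big\}.$$

A differentiable concave function is the minimum of its tangents, so $\sigma_x=\psi(\cdot,x)$. The mapping $I$ is continuous with compact convex values, and it is $C$-convex because $\psi$ is convex in $x$.

Each $\psi(t,\cdot)$ is Tykhonov well-posed with solution $(t,0)$. But for the measure $\mu$ with mass $1/2$ at each of $0$ and $1$, every point $(1/2,z)\in X$ minimizes $f_\mu$. This set of minimizers is not compact, so $(X,I)$ is not extended $k_0$-well-posed.
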